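# Universal Sub-graph Fusion for Memory-aware Scheduling with Small Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memory-aware schedulers fuse sub-graphs into hyper-nodes and pass what remains to an exact solver. Existing fusion rules preserve the optimum, but on general graphs they do not bound what remains. We prove such a bound for every computation graph, at a small additive loss. Suppose that no schedule ever has more than $K$ live tensors, or live tensors of total size above $W$. For $0<\varepsilon\le1$, we compute in polynomial time a hierarchy of fusions in which each hyper-node has at most $\exp(O(\varepsilon^{-2}\log^7(2K/\varepsilon)))$ children, however many operators there are. Every schedule can be rearranged to run each hyper-node without interruption, while the footprint of each operator grows by at most $\varepsilon W$. For fixed $\varepsilon$, a linear number of integer programs, each with a number of variables quasi-polynomial in $K$, therefore finds a schedule of peak at most $\mathrm{OPT}+\varepsilon W$. The loss is necessary: on some graphs, any hierarchy that preserves the optimum for all operator workspace sizes has a hyper-node with $2^{\Omega(\sqrt K)}$ children.

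## I. Introduction

The order in which a neural network runs its operators determines how many tensors it must store at once. Finding the order with the lowest peak memory is NP-hard, and exact solvers slow down quickly on networks with parallel branches [2], [3].

Zhong, Li, Liang, Wang and Huang [1] address this by simplifying the graph first. They iteratively fuse isolated sub-graphs, which have one input and one output, and schedule the result by integer linear programming (ILP). When the fused graph is still too large, they partition it heuristically. They identify the choice of which nodes to fuse as the main question. Later work gives stronger lossless rules [4], [5], but no bound on the fused graph in general.

This paper determines how the size of the ILPs can be made independent of the size of the network. We allow fusion of sub-graphs with many inputs and outputs. The difficulty is that each such fusion may cost memory, and that the costs add up across both parallel branches and nested fusions. Let $K$ and $W$ be the largest number and the largest total size of simultaneously live tensors over all schedules. Our contributions are as follows.

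- **Universal fusion.** Every graph has a fusion hierarchy whose fan-out is quasi-polynomial in $K$ for fixed $\varepsilon$, and which accommodates every schedule with an additive loss of $\varepsilon W$ at each operator. It is computed in polynomial time from the graph and the tensor sizes alone (Theorem 1).
- **Scheduling with small ILPs.** Solving one ILP exactly per hyper-node gives a peak of at most $\mathrm{OPT}+\varepsilon W$. The number of variables in each ILP depends only on $K$ and $\varepsilon$.
- **A limit on lossless fusion.** A hierarchy that loses nothing, whatever the workspace sizes of the operators, may need fan-out $2^{\Omega(\sqrt K)}$ (Theorem 2). This uses no complexity assumption.

The loss is measured against $W$, the tensor footprint of the worst schedule, and not against OPT.

## II. Preliminaries

**Definition 1 (Computation Graph).** A computation graph is a directed acyclic graph on $n$ operators with a single sink, added if necessary. Operator $v$ produces one tensor, also called $v$, of positive integer size $\mathrm{size}(v)$. Its out-neighbors consume this tensor. While running, $v$ also uses a workspace of size $\mathrm{es}(v)\ge0$.

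**Definition 2 (Footprint).** A schedule is a topological order. A tensor is *live* from the step of its producer through the step of its last consumer. The *footprint* of $v$ is $\mathrm{es}(v)$ plus the total size of the tensors live at its step. This is the stable footprint of [1]. The peak is the largest footprint, and OPT is the least peak. The parameters $K$ and $W$ count tensors only, without workspace.

**Definition 3 (Events).** Give each tensor $v$ a *release* $v^\circ$, which must follow $v$ and its consumers. Operators and releases are *events*. Put $\delta(v)=\mathrm{size}(v)$ and $\delta(v^\circ)=-\mathrm{size}(v)$, and extend $\delta$ additively to sets. In a schedule of events, the *load* of an event is $\delta$ of the set of earlier events. The footprint of an operator $v$ is its load plus $\mathrm{size}(v)+\mathrm{es}(v)$.

We identify an ordinary schedule with the event schedule that releases every tensor as early as possible. Later releases never lower a footprint, so OPT is unchanged.

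**Definition 4 (Fusion Hierarchy).** A fusion hierarchy is a rooted tree whose leaves are the events. The events below a tree node form a *hyper-node*. The *fan-out* is the largest number of children of a tree node. A schedule *respects* the hierarchy if it runs each hyper-node consecutively.

In a partial order, ${\downarrow}C$ and ${\uparrow}C$ are the downward and upward closures of $C$, including $C$. An *ideal* is a downward closed set. A set is *convex* if it contains everything between two of its elements. Two sets are *ordered* if all of one is below all of the other. They are *incomparable* if no element of one is comparable to an element of the other. Logarithms have base 2.

**Problem (Universal Fusion).** Find a hierarchy of small fan-out such that every schedule can be made to respect it with little extra memory.

## III. The Bottleneck for Sub-graph Fusion

Three informal examples explain the construction.

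In a chain of residual blocks, each block has one input and one output. The rest of the network cannot distinguish its operators by precedence, so they can be moved together.

In a multi-branch network with staggered exchanges, a long stretch need not have this property. Some of its operators can start long before others. Fusing the stretch forces branches to wait for each other, possibly while they hold large tensors.

Finally, suppose that side branches interact with the main branch at many different time scales. Every stretch then has a side branch that interacts with it only occasionally. Section V shows that such networks defeat lossless fusion.

These examples suggest two principles.

- A sub-graph need not be isolated from its immediate neighbors. It should look uniform from outside a larger sub-graph that has almost the same amount of free memory.
- The loss from a fusion should be charged to a decrease in free memory. Losses from nested fusions then telescope.

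## IV. ILP-based Scheduling with Universal Fusion

### A. Hierarchical ILP Formulation

**Theorem 1.** Let $0<\varepsilon\le1$. From a computation graph and its tensor sizes, one can compute, in time polynomial in the input length and $1/\varepsilon$, a fusion hierarchy of fan-out at most
$$N=\exp\!\big(O(\varepsilon^{-2}\log^7(2K/\varepsilon))\big)$$
with the following property. For every schedule $\sigma$, some schedule respects the hierarchy and gives each operator a footprint at most $\varepsilon W$ above its footprint in $\sigma$.

The same hierarchy thus works for every choice of workspace sizes. To use it, define the *height* of a leaf by $h(v)=\mathrm{size}(v)+\mathrm{es}(v)$ and $h(v^\circ)=0$. For a hyper-node $Y$ with children $Y_1,\dots,Y_r$, let the binary variable $O_{i,j}$ say that $Y_i$ runs in position $j$. Define $h(Y)$ as the least value of $mem$ subject to
$$\sum_i O_{i,j}=1\quad\forall j,\qquad \sum_j O_{i,j}=1\quad\forall i,$$
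$$1+\sum_j jO_{i,j}\le\sum_j jO_{i',j}\quad\text{if an event of }Y_i\text{ must precede one of }Y_{i'},\ i\ne i',$$
$$\sum_i\Big(h(Y_i)\,O_{i,j}+\delta(Y_i)\sum_{j'<j}O_{i,j'}\Big)\le mem\quad\forall j. \tag{1}$$
Loads are additive, so the height of the root is the least peak of a schedule that respects the hierarchy.

**Corollary.** A schedule of peak at most $\mathrm{OPT}+\varepsilon W$ can be found in polynomial time plus fewer than $2n$ calls to an exact ILP solver, each with at most $N^2$ binary variables.

The rest of this section proves Theorem 1.

### B. Lanes and Room

Write $u\leadsto v$ if $u$ and all its consumers are strict ancestors of $v$. Then $v$ can reuse the memory of $u$ in every schedule. This relation is a strict partial order, and the tensors live at any step form an antichain. Let $K^*$ and $W^*$ be the largest cardinality and the largest total size of an antichain. Put $\lambda=16(\log K^*+2)$.

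**Lemma 1.** $K^*\le\lambda K$ and $W^*\le\lambda W$.

*Proof.* Let $U$ be an antichain. Choose $i$ uniformly from $\{1,\dots,\lceil\log K^*\rceil+1\}$, and put each element of $U$ into a set $T$ independently with probability $2^{-i}$. Call $u\in U$ *good* if exactly one $v\in T$ equals $u$ or descends from it.

Suppose $d$ elements of $U$ equal $u$ or descend from it. Some $i$ has $1/4<d2^{-i}\le1/2$, and for this $i$ the tensor $u$ is good with probability at least $1/8$. Hence, for some $T$, the good tensors carry at least a $2/\lambda$ fraction of the size of $U$.

Let $I_1$ be the set of strict ancestors of elements of $T$, and let $I_2=I_1\cup T$. Both are prefixes of schedules. Consider a good $u$ and its element $v$. If $u\ne v$, then $u\not\leadsto v$, so some consumer of $u$ is not a strict ancestor of $v$. By uniqueness of $v$, this consumer is outside $I_1$, so $u$ is live at the last step of $I_1$. If $u=v$, then $u$ is live at the last step of $I_2$. The good tensors therefore have total size at most $2W$. The same argument with unit sizes bounds $K^*$. ∎

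Set $\varepsilon_0=\varepsilon/(\lambda+2)$ and $\eta=\varepsilon_0\max_v\mathrm{size}(v)/K^*$. Round each size up to a multiple of $\eta$, and use $\eta$ as the unit of memory. Replace each tensor by one copy per unit, with copies of the same tensor incomparable.

Dilworth's theorem [9] says that a finite order splits into as many chains as the size of its largest antichain. Bipartite matching finds these chains, and also $K^*$. We obtain $P$ chains, where
$$P\eta\le W^*+K^*\eta,\qquad P\le K^*\lceil K^*/\varepsilon_0\rceil. \tag{2}$$

For consecutive tensors $u,v$ on a chain, add the constraint $u^\circ<v$. Call the resulting order on events $H$. Every ordinary schedule is a schedule of $H$.

Each chain gives a *lane* $u<u^\circ<v<v^\circ<\cdots$. A lane behaves like a memory cell. It starts empty, is filled by operators, and is emptied by releases. Every event lies on a lane, and the load is the number of full lanes.

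An *arc* is a cover relation of $H$. Connectivity refers to arcs, with directions ignored. The components of a convex set are convex and pairwise incomparable, so there are at most $P$ of them.

**Lemma 2.** At most $\kappa=3P^2$ arcs leave any ideal. At most $\kappa$ arcs enter a convex set, and at most $\kappa$ leave it.

*Proof.* Antichains of $H$ have at most $P$ elements, so in-degrees and out-degrees are at most $P$. Each lane contributes at most one added constraint that leaves an ideal $I$. Any other arc leaving $I$ starts at $u$ or ends at $u^\circ$, for a tensor with $u\in I$ and $u^\circ\notin I$. There are at most $P$ such tensors. This gives at most $2P^2+P$ arcs. For a convex set $Z$, apply the bound to ${\downarrow}Z\setminus Z$ and ${\downarrow}Z$. ∎

**Definition 5 (Room).** Let $J$ be an ideal of a convex set $X$. Among the lanes that meet $X$, let $e_X(J)$ count those that are empty once their events before $X$ and in $J$ have run. The *room* of $X$ is $\rho(X)=\max_J e_X(J)$.

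We have $e_X(J)=e_X(\emptyset)-\delta(J)$, so one minimum cut computes the room [12]. Every event fills or empties a lane, so $1\le\rho(X)\le P$ for nonempty $X$.

For convex sets $C\subseteq Z$ and an ideal $J$ of $C$, define two ideals of $Z$:
$$A_J=((Z\cap{\downarrow}C)\setminus C)\cup J,\qquad B_J=(Z\setminus{\uparrow}C)\cup J.$$

**Lemma 3.** (a) Every ideal $Q$ of $Z$ with $A_J\subseteq Q\subseteq B_J$ satisfies $e_Z(Q)\ge e_C(J)$.

(b) Pairwise incomparable convex subsets $C_1,\dots,C_r$ of $Z$ satisfy $\sum_i\rho(C_i)\le\rho(Z)$.

*Proof.* Each lane meeting $C$ is at the same position under $Q$ as under $J$, which proves (a). In (b), the union of the $C_i$ is convex, and no lane meets two of them. Apply (a) to this union and the union of their maximizing ideals. ∎

### C. Fusion beyond Isolated Sub-graphs

**Definition 6 (Core and Host).** Let $C\subseteq Z$ be nonempty and convex. We call $C$ a *core* of the *host* $Z$ if each event outside $Z$ is below all of $C$, above all of $C$, or incomparable with all of $C$. The *span* of $C$ in a schedule runs from its first event to its last.

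Cores of disjoint hosts are either ordered or incomparable. Indeed, one relation between them extends to all pairs when the definition is applied on each side.

**Lemma 4.** Let $C$ be a core of $Z$. Let $J\subseteq J'$ be ideals of $C$ with $e_C(J),e_C(J')\ge\rho(Z)-\Delta$. Any schedule can be rearranged so that $J'\setminus J$ runs consecutively, after $({\downarrow}C\setminus C)\cup J$ and before ${\uparrow}C\setminus J'$. Only events of $Z$ in the span of $C$ move, all to the position of one such event. Loads in the span grow by at most $2\Delta$, and other loads do not change.

In other words, the fused events can run when the rest of the network holds the least memory.

*Proof.* Call an ideal of $Z$ *low* if it lies between $A_J$ and $B_J$, or between $A_{J'}$ and $B_{J'}$. By Lemma 3(a), a low ideal $Q$ minimizes $\delta$ over ideals of $Z$ up to an error of $\Delta$. Since $\delta(I\cap Q)+\delta(I\cup Q)=\delta(I)+\delta(Q)$, every ideal $I$ of $Z$ satisfies
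$$\delta(I\cap Q)\le\delta(I)+\Delta,\qquad \delta(I\cup Q)\le\delta(I)+\Delta. \tag{3}$$

Among the events of $Z$ in the span, choose $v^*$ to minimize $\delta$ of the earlier events outside $Z$. Let $I^*$ be the set of events of $Z$ before $v^*$. Remove
$$D_1=A_J\setminus I^*,\qquad D_2=J'\setminus J,\qquad D_3=I^*\setminus B_{J'}.$$
Reinsert them at the gap that preceded $v^*$, in the order $D_1,D_2,D_3$, keeping the old order within each set. These events all lie in the span, because $D_1\subseteq{\downarrow}C$ and $D_3\subseteq{\uparrow}C$.

Put $Q=(I^*\cap B_J)\cup A_J$ and $Q'=Q\cup J'$. Both are low. Consider an event whose old prefix, restricted to $Z$, was $I$. Its new prefix, restricted to $Z$, is as follows.

| Event | New prefix in $Z$ |
|---|---|
| not moved, before the gap | $I\cap B_J$ |
| in $D_1$ | $I\cap Q$ |
| in $D_2$ | $(I\cup Q)\cap Q'$ |
| in $D_3$ | $I\cup Q'$ |
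| not moved, after the gap | $I\cup A_{J'}$ |

These sets are ideals, so the order inside $Z$ is valid. An event moved earlier lies in ${\downarrow}C$. Its ancestors outside $Z$ are therefore below all of $C$ and precede the span. The symmetric statement holds for events moved later. Hence the new schedule is valid.

By (3), the contribution of $Z$ to any load grows by at most $2\Delta$. The outside contribution is unchanged for unmoved events. For moved events it cannot grow, by the choice of $v^*$. ∎

Call a sequence of applications of Lemma 4 a *round* if any two of them have disjoint hosts or ordered cores. An application *affects* an event if the event is in its span when it is performed.

**Lemma 5.** The applications in a round that affect an event $u$ form at most two families. Within each family, the hosts are disjoint and the cores are incomparable.

*Proof.* An application never moves an event of another core, since that core is outside its host or outside its span. So the position of $u$ relative to an untreated core changes only when $u$ moves.

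The cores whose hosts contain $u$ are ordered and have disjoint spans. A move keeps $u$ within one of these spans, so $u$ moves at most once.

The applications that affect $u$ up to and including this move all contain $u$ in their spans in the initial schedule. The later ones all contain it in their spans just after the move. Cores with intersecting spans are not ordered, so they have disjoint hosts and are incomparable. ∎

**Barriers.** Let $C$ be a core of $Z$, and let $e_C(J)=\rho(C)$. A *barrier* for $C$ is a dummy event $b$ with $\delta(b)=0$, placed above $({\downarrow}C\setminus C)\cup J$ and below ${\uparrow}C\setminus J$. We put $b$ on every lane that meets $C$, where it changes nothing. Thus $\rho(b)=\rho(C)$.

Lemma 4 with $J=J'$ makes a place for $b$ in any schedule. Lemmas 3–5 remain valid in orders with barriers. The definition of a core gives the following property.

> **Locality.** Inserting $b$ changes no relation that involves an event outside $Z$. Such an event relates to $b$ as it relates to $C$.

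Consequently, convex sets and host–core pairs disjoint from $Z$ are unaffected. A convex set containing $Z$ stays convex when $b$ is added to it, and it keeps its cores that are disjoint from $Z$. Its room does not grow, because it meets no new lane and each new ideal restricts to an old one.

### D. Room-aware Graph Partitioning

Set
$$\gamma=\frac{\varepsilon_0}{36(\log P+2)},\qquad D=\left\lceil\frac{4(\log P+1)}{\gamma}\right\rceil,\qquad m=2\kappa^2+1.$$

**Lemma 6.** Let $R$ be a convex subset of $H$ with at least two events. In polynomial time, $R$ can be partitioned into at most $\kappa^{O(D^2)}$ proper convex subsets with the following property. Every schedule of $R$ can be rearranged to make each subset consecutive. The load of an event grows by at most $\varepsilon_0\rho(R)$ if its subset is a singleton, and by at most $\varepsilon_0(\rho(R)-\rho(Y))$ if it lies in a larger subset $Y$.

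We give the construction here and bound the loss in Section IV-E. Throughout, we ignore events outside $R$.

The construction begins with the single *part* $R$ at depth 0. It splits parts in order of depth. A split inserts barriers and produces *blocks*, singletons and child parts. Blocks and singletons are final. Until it is split, each part is convex in the current order, contains no barrier, and has its original internal order.

For a convex subset $Z$ of a part and an event $x\in Z$, the *$Z$-signature* of $x$ records two sets of original arcs. These are the arcs entering $Z$ whose heads are at or below $x$, and the arcs leaving $Z$ whose tails are at or above $x$.

*Events with the same $Z$-signature relate in the same way to everything outside $Z$ in the current order.* This is clear in the original order. New relations pass through barriers, so by induction it suffices to check that the two events relate equally to each inserted barrier. If the barrier comes from splitting an ancestor of the part, Step 4 below ensures this. Otherwise its host is disjoint from the part. By locality, both events then relate to it as they do to its core, which is outside $Z$.

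To split a part $X$ with at least two events, put
$$\Gamma=\Gamma(X)=\gamma\min\{\rho(X),\ \rho(R)-\rho(X)\}.$$
Call a convex subset of $X$ *large* if its room is at least $\rho(X)-\Gamma$. By Lemma 3(b), two large sets cannot be incomparable.

**Step 1: slices and windows.** Fix a topological order of $X$ and set its first event aside. Cut the rest greedily into *slices*, completing a slice as soon as it has a large component. The last slice may be incomplete. Group consecutive complete slices into *windows* of $m^D$ slices each. At most $m^D$ slices are left over.

**Step 2: one core per window.** In a convex subset $Z$, at most $2\kappa^2$ arcs join events with different $Z$-signatures. Indeed, each such arc leaves one of $2\kappa$ ideals determined by the boundary arcs of $Z$, and Lemma 2 applies.

Let $Z_0$ be a window. Given $Z_i$, divide it into $m$ intervals with equally many slices. Let $Z_{i+1}$ be one that contains no such arc for $Z_i$. Then $Z_D$ is a single slice. Let $C_D$ be a large component of it, and let $C_i$ be the component of $Z_i$ containing $C_D$.

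The $Z_i$-signature is constant on the connected set $C_{i+1}$, and $C_{i+1}$ is incomparable with $Z_i\setminus C_i$. So $C_{i+1}$ is a core of $C_i$. Since
$$\rho(X)\ge\rho(C_0)\ge\dots\ge\rho(C_D)\ge\rho(X)-\Gamma,$$
some $i$ satisfies
$$\rho(C_i)-\rho(C_{i+1})\le\Gamma/D. \tag{4}$$
Take $C_i$ as the host of the window and $C_{i+1}$ as its core. Cores of different windows are large and have disjoint hosts. They are therefore ordered, in the order of the windows.

**Step 3: blocks.** Choose one event from each core. These events form a chain, along which the $X$-signature changes at most $2\kappa$ times. This divides the windows into at most $2\kappa+1$ runs of constant signature. Insert barriers for the first and last core of each run, using one barrier if they coincide. The barriers form a chain, and each has room at least $\rho(X)-\Gamma$.

For each run with two barriers $b<b'$, form the block
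$$[b,b']=\{x:b\le x\le b'\}.$$
Let $X^+$ denote $X$ together with all barriers inserted inside it, now or later. By locality, $X^+$ is convex, and $b$ and $b'$ relate equally to everything outside it. Hence the block is a core of $X^+$. No later barrier falls inside the block, since its core would then lie inside the block too.

**Step 4: children.** Group the other events of $X$ by their relations to the new barriers. There are $O(\kappa^2)$ groups. Each is convex and keeps its original internal order, because any new relation passes through a barrier.

- A group incomparable with some barrier $b$ becomes a child. By Lemma 3(b), its room is at most $\rho(X)-\rho(b)\le\Gamma$.
- Any other group lies below the first barrier, above the last, or between the barriers of two adjacent windows. If there is no window, it is all of $X$. By locality, it meets at most $2m^D$ slices. Turn into singletons its events that were set aside or that complete a slice. Its children are its intersections with the components of each slice, taken after the completing event is removed. By the greedy rule, none is large.

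Children with one event are final singletons. Every child $X'$ satisfies
$$\rho(X')<\rho(X)-\Gamma(X). \tag{5}$$

**Size of the partition.** Follow a chain of parts. After one split, the integer $\rho(R)-\rho(X)$ is at least 1. By (5), it then grows by a factor of at least $1+\gamma$ per split while $\rho(X)\ge\rho(R)/2$. After that, $\rho(X)$ is multiplied by at most $1-\gamma$ per split. There are thus at most $3+2\gamma^{-1}\log P\le D$ depths.

Each split produces $\kappa^{O(D)}$ sets, so there are $\kappa^{O(D^2)}$ final sets. Delete the barriers and discard empty blocks. The remaining sets are convex in $R$. They are proper subsets, because a block omits the first event of its part.

Parts at the same depth are disjoint, and each split needs polynomially many minimum cuts. The construction therefore takes polynomial time.

### E. Bounding the Loss

*Proof of the load bound in Lemma 6.* Take any schedule of $R$. We rearrange it in two stages.

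**Barrier rounds.** Insert the barriers in the order of their creation, with one round per depth. The hosts in a round are disjoint. By (4), a barrier created by splitting $X$ uses Lemma 4 with $\Delta=\Gamma(X)/D$. There are at most $D$ such rounds.

**Block rounds.** For a block $Y=[b,b']$ created by splitting $X$, use Lemma 4 with host $X^+$, core $Y$, $J=\emptyset$ and $J'=Y$. We may take $\Delta=\Gamma(X)$, because $e_Y(\emptyset)\ge\rho(b)$ and $e_Y(Y)\ge\rho(b')$.

Group these applications by $\lfloor\log\rho(X)\rfloor$, and process the groups in decreasing order. There are at most $\log P+1$ groups, and each is a round. Indeed, blocks of disjoint parts have disjoint hosts, and blocks of the same part are ordered. If $X'\subsetneq X$ occur in the same group, then $\rho(X')>\rho(X)/2>\Gamma(X)$. By Step 4, $X'$ is then comparable with every barrier from the split of $X$. So it lies wholly before or after each block of $X$, as do its own barriers.

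A block stays consecutive once it has been fused. A later application either has the block outside its span or has a host disjoint from it. In the second case, events are inserted only at the position of a host event, which is outside the block.

**Loss within one family.** Fix an event $u\in R$ and one family given by Lemma 5. For its $i$-th member, let $X_i$ be the part whose split created it. Let $\beta_i$ be its barrier, or its first barrier if it is a block. By locality, the $\beta_i$ form an antichain in the final order. Also,
$$\Gamma(X_i)\le\gamma\rho(X_i)\le2\gamma\rho(\beta_i). \tag{6}$$
Lemma 3(b) gives
$$\sum_i\Gamma(X_i)\le2\gamma\rho(R). \tag{7}$$

We need a stronger bound when $u$ lies in a block $[b,b']$. Let $X$ be the part that created this block, and put $g=\rho(R)-\rho(X)$.

At most one member has $X_i\supseteq X$, since two such members of one round have ordered cores. This member has $\Gamma(X_i)\le\gamma(\rho(R)-\rho(X_i))\le\gamma g$.

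For every other member, $u$ is outside the host but inside the span. So $u$ is incomparable with the core, and hence with $\beta_i$. Since $b<u<b'$, this rules out $\beta_i<b$ and $\beta_i>b'$. Nor does $\beta_i$ lie in $[b,b']$. Therefore $\beta_i$ is incomparable with $b$ or with $b'$.

By Lemma 3(b), the barriers $\beta_i$ incomparable with $b$ have total room at most
$$\rho(R)-\rho(b)\le g+\Gamma(X)\le2g.$$
The same holds for $b'$. Together with (6), this gives
$$\sum_i\Gamma(X_i)\le\gamma g+2\gamma\cdot4g=9\gamma g. \tag{8}$$

**Total loss.** Each application adds at most $2\Delta$, and each round has at most two families. By (8), the load of an event in a block grows by at most
$$2\cdot2\cdot9\gamma g\,\Big(D\cdot\frac1D+\log P+1\Big)=\varepsilon_0g.$$
Without its barriers, the block is a convex subset of $X$, so its room is at most $\rho(X)$. This proves the bound for blocks. The same calculation with (7) proves it for singletons. Deleting the barriers leaves a schedule of $R$ with the same loads. ∎

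### F. Iterative Fusion

**Algorithm 1: Fusion-based Scheduling**

1. Round the tensor sizes and build the lanes and $H$.
2. Make $H$ the root hyper-node.
3. Split every hyper-node with at least two events by Lemma 6, and recurse on the resulting subsets.
4. Solve ILP (1) from the leaves upward, using the original sizes.

*Proof of Theorem 1.* We show by induction that any schedule of a hyper-node $R$ can be made to respect the hierarchy below $R$, with each load growing by at most $\varepsilon_0\rho(R)$. First apply Lemma 6. Then rearrange the inside of each non-singleton subset $Y$ by induction. This changes no load outside $Y$. The total increase inside $Y$ is at most
$$\varepsilon_0(\rho(R)-\rho(Y))+\varepsilon_0\rho(Y)=\varepsilon_0\rho(R).$$

At the root, this is at most $\varepsilon_0P$ units. Rounding adds at most $K^*\eta\le\varepsilon_0W$ to each footprint of $\sigma$, and restoring the original sizes adds nothing. By (2) and Lemma 1, the total loss is at most
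$$\varepsilon_0P\eta+\varepsilon_0W\le\varepsilon_0(\lambda+2)W=\varepsilon W.$$

Lemma 1 also gives $\lambda=O(\log 2K)$, so $\log 2P=O(\log(2K/\varepsilon))$. The logarithm of the fan-out is
$$O(D^2\log\kappa)=O(\varepsilon_0^{-2}\log^5 2P)=O(\varepsilon^{-2}\log^7(2K/\varepsilon)).$$
There are fewer than $2n$ internal hyper-nodes, so Steps 1–3 take polynomial time. They never read the workspace sizes. ∎

## V. Limits of Lossless Fusion

**Theorem 2.** For every $k\ge2$, there is a computation graph with $2^{O(k)}$ operators, $K=O(k^2)$ and $W=O(k^4)$ that has the following property. Any hierarchy that admits a schedule of peak OPT for every choice of workspace sizes has fan-out $\Omega(2^k/k^3)$.

In particular, the bound in Theorem 1 cannot be made quasi-polynomial in both $K$ and $1/\varepsilon$, since $\varepsilon<1/W$ allows no loss. The hierarchy is fixed before the workspace sizes, as in Theorem 1. Without such a restriction, any binary tree built along an optimal schedule would be lossless.

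### A. Encoding Nested Choices

Consider a program that opens Boolean variables, tests clauses on open variables, and closes variables in last-in, first-out order. Suppose at most $s$ variables are open at once and each occurs in at most $r$ clauses. This count includes a clause $x\vee\bar x$ tested immediately after $x$ is opened.

We translate the program into a *spine*, a chain in which each operator consumes the output of the previous one. Unless stated otherwise, outputs have size 1 and workspaces are zero. Put $\Lambda=4rs+1$.

- **Open $x$.** For each clause $\tau$ containing the variable $x$ and each $a\in\{0,1\}$, append an operator that produces a *token* $(\tau,x,a)$ of size 2. Then append an operator $o_x$, followed by a *guard* with output size $\Lambda$. Off the spine, add two *selectors* $x_0,x_1$. Selector $x_a$ consumes the output of $o_x$ and all tokens $(\tau,x,a)$.
- **Test $\tau$.** Append $p_\tau$, which consumes the tokens $(\tau,x,a)$ for which $x=a$ satisfies $\tau$. Then append $q_\tau$, which consumes the other tokens of $\tau$.
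- **Close $x$.** Append $u_x$, which consumes the output of the guard. Then append $c_x$, which consumes the outputs of both selectors.

At any step, the live tensors belong to at most $s$ variables, apart from two unit spine outputs. Hence $K\le s(2r+4)+2$ and
$$W\le M:=s(4r+3+\Lambda)+2.$$

Call a schedule *honest* if, for each $x$, it runs one selector right after $o_x$ and the other right after $u_x$. The first selector assigns a value to $x$. A completed test has freed exactly one token per open variable in its clause. So the memory $\ell_x$ held just after $o_x$ is the same in all honest schedules. Likewise, the tensors live at $q_\tau$ have total size $F_\tau-2j$, where $j$ is the number of satisfied literals and $F_\tau\le M$ is fixed. Set
$$\mathrm{es}(x_a)=M-1-\ell_x,\qquad \mathrm{es}(q_\tau)=M+2-F_\tau.$$
We may *disable* any clause other than the clauses $x\vee\bar x$ by setting $\mathrm{es}(q_\tau)=0$ instead.

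**Lemma 7.** $\mathrm{OPT}\le M$ if and only if one assignment satisfies all enabled clauses.

*Proof.* A selector of $x$ fits within $M$ exactly when its load is at most $\ell_x$. In an honest schedule, the first selector has load $\ell_x$. The second has load at most $\ell_x+2-2$, because two unit outputs have been added and at least one token has been freed. An enabled test fits exactly when $j\ge1$. All other operators fit. It remains to show that every schedule of peak at most $M$ is honest.

Consider its first departure from honesty. Between the first selector of $x$ and its guard, the load is $\ell_x+1$. From the guard until $u_x$, every tensor held after $o_x$ remains live, except for tokens of total size at most $4rs$. The load is then at least $\ell_x+\Lambda-4rs>\ell_x$. Hence a second selector cannot run early.

The only other departure is to run the guard before either selector. All pending selectors are then blocked by the same bound, and the spine reaches the test $\tau=(x\vee\bar x)$. The live tensors at $q_\tau$ have size $F_\tau-1$, so its footprint is $M+1$. ∎

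Now take a formula with $2k$ variables and $2^{O(k)}$ clauses. Place its clauses at the leaves of a binary tree of depth $O(k)$, and traverse the tree depth first. At each tree node:

1. Open fresh copies of the variables.
2. Test equality with the parent's copies, if there is a parent, using two clauses per variable.
3. Visit the children, or test the node's clause if it is a leaf.
4. Close the copies.

This program has $r\le7$ and $s=O(k^2)$. Its graph has $2^{O(k)}$ operators, $K=O(k^2)$ and $W\le M=O(k^4)$. Its enabled clauses are satisfiable exactly when the enabled clauses of the formula are.

### B. The Fan-out Bound

*Proof of Theorem 2.* Let the variables encode two vertices $y,z$ of the $k$-dimensional hypercube. Add one clause excluding each pair $(y,z)$ unless it is an edge with $y$ of even parity. For each vertex $w$, add a *switch* clause. It states $y\ne w$ if $w$ is even, and $z\ne w$ if $w$ is odd. Call $w$ *allowed* when its switch is disabled. By Lemma 7, $\mathrm{OPT}\le M$ exactly when two adjacent vertices are allowed.

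Take a lossless hierarchy of fan-out $N$. Descend from the root, always choosing a child with the most switch operators $q_\tau$, until at most half of them remain. We reach a hyper-node $Y$ whose switches form a vertex set $S$ with
$$2^{k-1}/N<|S|\le2^{k-1}.$$

At least $|S|$ hypercube edges leave any set of at most half the vertices [14]. Greedily choose among them an induced matching $s_1t_1,\dots,s_\mu t_\mu$ with $s_i\in S$. Each choice excludes at most $2k^2$ edges, so $\mu\ge|S|/(2k^2)$.

For $T\subseteq\{1,\dots,\mu\}$, allow within $S$ exactly the vertices $s_i$ with $i\in T$. Suppose $T$ and $T'$ differ at $i$. Allowing only $t_i$ outside $S$ gives $\mathrm{OPT}\le M$ for exactly one of them. By (1), the height of the root depends on the workspaces inside $Y$ only through $h(Y)$. So the $2^\mu$ sets $T$ give distinct values of $h(Y)$.

These values are nonnegative integers bounded by $2^{O(k)}$. Hence $\mu=O(k)$ and $|S|=O(k^3)$, which gives $N=\Omega(2^k/k^3)$. ∎

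## VI. Related Work

**Memory-aware scheduling.** Liu [6] and Kayaaslan et al. [7] solve trees and series-parallel graphs when each tensor has one consumer. SERENITY [2] and HMCOS [3] apply dynamic programming to neural networks. Jin et al. [4] prove strong NP-hardness on series-parallel graphs with shared tensors and note an $O(\log^{3/2}n)$-approximation in general. Fomin et al. [8] give min-cut certificates of optimality. Additive loads, release events and exchanges across a minimum cut appear in [4], [7]. Our selectors follow the idea of Sethi's variable gadget [13].

**Graph simplification.** Zhong et al. [1] fuse isolated sub-graphs. Jin et al. [4] replace an isolated sub-graph by a dominant schedule. Fradet et al. [5] give lossless transformations that collapse all series-parallel task graphs. Lemma 4 is an approximate form of the isolated fusion rule for sub-graphs that are not isolated. For undirected cutwidth, lossless reduction gives obstructions of size $2^{O(k^3\log k)}$ for width $k$ [19]. We know of no earlier bound on the fan-out of near-optimal fusion for general computation graphs.

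**Reductions to small instances.** Our corollary is close in spirit to lossy kernels [15] and approximate Turing kernels [16], although it uses an exact solver and has additive error. Collapsing runs of equal signature resembles Simon's factorization forests [17], and choosing one of many nested scales resembles Baker's shifting [18]. Chain decompositions of a reuse order were used for registers by Berson et al. [10]. Lemma 1 uses the sampling argument for unique coverage [11].

## VII. Conclusion

With an additive loss of $\varepsilon W$ for fixed $\varepsilon$, one efficiently computable hierarchy of fan-out quasi-polynomial in $K$ accommodates every schedule of a network. With no loss, a hierarchy that works for all workspace sizes may need fan-out exponential in $\sqrt K$. Our upper bound is asymptotic and far too large for direct use. Two questions remain open: whether the fan-out can be polynomial in $K$ for fixed $\varepsilon$, and whether the loss $\varepsilon W$ can be replaced by $\varepsilon\,\mathrm{OPT}$ with quasi-polynomial fan-out.
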